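# Eliminating arithmetic from two-variable logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two decidable logics add arithmetic to two-variable logic over finite structures: GP² compares numbers of neighbors, and C²⁺ᵍ compares cardinalities of definable sets. Benedikt, Lu and Tan showed that neither contains the other. We show that their intersection is GC², the guarded logic that counts neighbors up to fixed thresholds, and we show how to recognize it from either side. Deciding whether a GP² sentence can be written in C²⁺ᵍ is EXP-complete, and the converse problem is coNEXP-complete. The first algorithm also decides definability in first-order logic, in monadic second-order logic and in AC⁰, because these notions coincide for GP² sentences. Every other GP² sentence defines a TC⁰-complete class under constant-depth reductions. For GP² sentences without nested unguarded quantifiers, removing the arithmetic, when this is possible, costs one exponential in size (with shared subformulas), and this cost is unavoidable.

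## 1 Introduction

We study the problem of deciding whether a sentence that uses arithmetic really needs it. Equivalence and satisfiability always refer to finite structures with unary and binary predicates.

Two-variable logic with counting, C², compares counts with constants. Comparing arbitrary counts with each other makes satisfiability undecidable [5], but two restricted forms are decidable. *Local* arithmetic, as in the guarded logic GP², compares numbers of neighbors of an element. *Global* arithmetic, as in C²⁺ᵍ, compares cardinalities of unary formulas. Benedikt, Lu and Tan [7] analyze the complexity of both logics and show that they are incomparable. A GP² sentence can have a 1-type spectrum that is not semilinear, while a C² sentence can bound the size of its models.

Those two arguments concern particular sentences. We ask about all sentences: *what do the two logics have in common, and can we tell whether a given sentence of one can be written in the other?*

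Finiteness makes this delicate, because double counting can make arithmetic redundant. Write $\mathrm{in}(x)$ and $\mathrm{out}(x)$ for the degrees in a directed graph. The sentence $\forall x\ \mathrm{in}(x)\ge 2\,\mathrm{out}(x)$ says only that there are no edges. The sentence
$$\big(\forall x\ \mathrm{in}(x)\ge \mathrm{out}(x)\big)\ \to\ \big(\forall x\ \mathrm{in}(x)= \mathrm{out}(x)\big)$$
is valid, although neither side is first-order definable. Capping all counts at a large number $K$ does not give an equivalent sentence. The capped version fails when a vertex is joined in both directions to $K$ leaves and has an outgoing edge to one more leaf.

We answer the question with two identities between structures, summarized in Table 1. Local arithmetic can be removed exactly when the sentence is *aperiodic* (Section 4). Global arithmetic and unguarded counting can be removed exactly when it is *idempotent* (Section 5). Each identity can be tested by one satisfiability check of polynomial size. Section 6 shows that GP² sentences which fail the test are also beyond much stronger formalisms.

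## 2 Preliminaries

**Basic notions.** Structures are finite and nonempty unless we say otherwise. The *1-type* of a vertex lists the atoms it satisfies, including self-loops. The *2-type* of a pair of distinct vertices lists the binary atoms that hold between them, in either direction. A 2-type is *silent* if no such atom holds. Two vertices are *neighbors*, and form an *edge*, if their 2-type is not silent. Distance, balls and girth refer to this undirected graph. We write $G+H$ for disjoint union and $mG$ for $m$ disjoint copies of $G$.

**Covers and trees.** A *cover* of $G$ is a structure with a surjection onto $G$ that preserves 1-types and the 2-types of edges, and maps the neighbors of each vertex bijectively onto those of its image. Every structure has finite covers of arbitrarily large girth (see [15]).

A *tree* may be infinite, but each of its nodes has finitely many neighbors. The *unraveling* of $G$ at $v$ is the tree of non-backtracking walks from $v$, with the inherited types. Passing to a cover does not change unravelings. If the girth exceeds $2r+1$, the ball of radius $r$ around $v$ is the unraveling cut at depth $r$.

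**Linear algebra.** Vectors are compared componentwise. We write $\mathbf 1$ for the all-ones vector and $e_z$ for a unit vector. We use two standard facts.

- If $A\in\mathbb Z^{r\times n}$, the minimal solutions in $\mathbb N^n$ of $A\mathbf x=\mathbf b$ have entries at most $((n+1)\|A\|+\|\mathbf b\|+1)^r$, where $\|\cdot\|$ is the largest absolute value of an entry [17; 9, Proposition 4].
- The convex hull of the integer points of a rational polyhedron is a rational polyhedron [21, Section 16.2].

For $a:X\to\mathbb Z^r$ and $Y\subseteq X$, put $a(Y)=\sum_{u\in Y}a(u)$. The next lemma follows from the first fact; its proof is in the appendix.

**Lemma 1.** *Let $X$ be finite, let $a:X\to[-W,W]^r$ and $b\in[-W,W]^r$ be integral, and suppose $a(X)\ge b$. Then some $X_0\subseteq X$ of size $(2W+1)^{O(r^2)}$ satisfies $b\le a(X_0)\le a(X)$.*

## 3 The logics and known bounds for them

Formulas use the variables $x,y$ and may contain equality. Every rule below also applies with the variables exchanged.

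**GP²** is built from atoms using Boolean connectives, *unguarded* quantifiers $\exists x\,\psi(x)$ where $y$ is not free in $\psi$, and *Presburger quantifiers*
$$\rho(x)\ :=\ \sum_t \kappa_t\cdot \#_y[\alpha_t(x,y)\wedge\psi_t(x,y)]\ \ge\ \delta .$$
Here $\kappa_t,\delta\in\mathbb Z$, and each guard $\alpha_t$ is an atom $R(x,y)$ or $R(y,x)$. We do not allow modulus constraints.

**GC²** is the fragment in which every sum has a single term, with coefficient 1. As in [19], it cannot count globally. The definition in [7] also allows counting under a unary guard, which GP² cannot express.

**C²** is two-variable first-order logic with the quantifiers $\exists^{\ge j}$. A **C²⁺ᵍ** sentence is a Boolean combination of *global constraints* $\sum_t\kappa_t|\psi_t(x)|\ge\delta$, where each $\psi_t$ is in C². This subsumes C² sentences. **GandLP²** [6] extends GP² by allowing global constraints over its own unary formulas as subformulas.

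A GP² formula is *local* if it has no unguarded quantifier. Its *depth* is the nesting depth of its Presburger quantifiers. A sentence is *flat* if it is a Boolean combination of sentences $\exists x\,\beta(x)$ with $\beta$ local. Every GP² sentence is equivalent to a flat one of exponential size. To obtain it, take a disjunction over the truth values of the unguarded subformulas, and check each value after substituting the values of the inner ones.

In the size $|\varphi|$, numbers are written in binary and repeated subformulas are shared. We write $\mathrm{poly}$ for a polynomial in $|\varphi|$.

**Theorem 2** ([6, 7, 18, 19, 20]). *Satisfiability is in EXP for GP², and EXP-hard already for GC². It is in NEXP for C²⁺ᵍ, and NEXP-hard already for C². It is decidable for GandLP².*

Sharing does not affect these bounds, since shared subformulas can be named by fresh predicates. In the guarded logics, a binary name needs a definition only on guarded pairs. Self-loops are excluded in [6], but they can be recorded by unary predicates.

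| Input | Satisfiability | Target | Criterion | Deciding the criterion |
|---|---|---|---|---|
| GP² | EXP-c | GC², C²⁺ᵍ, FO, MSO or AC⁰ | **aperiodic** | **EXP-c, Thm 4, Cor 24** |
| C²⁺ᵍ | NEXP-c | GC² or GP² | **idempotent** | **coNEXP-c, Thm 19** |
| GandLP² | decidable | GP² | **idempotent** | **decidable, Thm 19** |

*Table 1. When an input sentence has an equivalent in the target. New results are in bold.*

## 4 Eliminating local arithmetic is EXP-complete

**Definition 3** (Flower, aperiodicity). A *flower* $F$ is a structure partitioned into nonempty sets $Q_0,Q_1,Q_2$, with no edge between $Q_1$ and $Q_2$. We call $Q_0$ the *kernel* and $Q_1,Q_2$ the *petals*. For $a,b\ge1$, the structure $F(a,b)$ consists of the kernel, $a$ copies of $Q_1$ and $b$ copies of $Q_2$. Each copy is attached to the kernel as the original is, and there are no edges between different copies.

A sentence is *aperiodic* if, for every flower $F$ and all sufficiently large $m$, it has the same truth value in $F(m,m)$ and $F(m+1,m)$.

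For example, $\varphi_{=}:=\forall x\ \#_y[R_1(x,y)]=\#_y[R_2(x,y)]$ is not aperiodic. This is witnessed by the flower $F_=$ with three singleton parts and an $R_i$-edge from the kernel to $Q_i$.

This section establishes the following result.

**Theorem 4.** *A GP² sentence $\varphi$ is equivalent to a GC² sentence if and only if it is aperiodic. Deciding this is EXP-complete. If $\varphi$ is flat and aperiodic, it has a GC² equivalent of size $2^{\mathrm{poly}}$.*

By flattening, an arbitrary aperiodic sentence has an equivalent of doubly exponential size.

### Labels and stars

Fix a finite set $\Lambda$ of local Presburger quantifiers $\rho(x)$. We assume that it contains every quantifier nested in one of its members, up to exchanging variables. Let $d\ge1$ bound their depth. We adapt the behavior vectors of [7] so as to avoid normal forms, which do not preserve definability.

**Definition 5** (Label, star). A *label* $\pi$ is a 1-type together with a subset of $\Lambda$. An *edge type* is a triple $\tau=(\pi,\eta,\pi')$ of two labels and a non-silent 2-type. Its *dual* $\tilde\tau$ describes the same edge from the other end.

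A *star* is a pair $(\pi,f)$. Its *behavior* $f$ is a vector of natural numbers indexed by edge types and supported on those that start with $\pi$.

A *labeling* assigns to each vertex a label extending its 1-type. It thereby gives each vertex a star, by counting the edges of each type. The *true* labeling records the members of $\Lambda$ that hold. Labels and stars are the true ones unless a labeling is named.

For $\rho\in\Lambda$, an edge of type $\tau$ contributes a fixed integer $w_\rho(\tau)$ to the sum in $\rho$. Moving the contribution of $y=x$ to the right-hand side gives a threshold $\delta_\rho(\pi)$. Among the members of $\Lambda$, these numbers depend only on those of smaller depth than $\rho$. A star $(\pi,f)$ is *valid* if
$$\rho\in\pi\iff w_\rho\cdot f\ge\delta_\rho(\pi)\qquad\text{for all }\rho\in\Lambda .$$
Induction on depth gives the following.

**Lemma 6.** *A labeling of a structure or a tree is the true one if and only if all its stars are valid.*

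In particular, covers and unravelings preserve labels and stars. The label of a vertex is determined by its unraveling to depth $d$, and its star by its unraveling to depth $d+1$.

A multiset of stars is *matched* if the sum $g$ of its behaviors satisfies $g(\tau)=g(\tilde\tau)$ for all $\tau$. The stars of a structure form a matched multiset. The converse holds up to a multiple. This is the pseudo-model argument of [7], and the appendix gives a proof in the form we need.

**Lemma 7.** *If $S$ is a nonempty, finite, matched multiset of valid stars, then for some $M\ge1$ there is a structure whose multiset of stars is $M\cdot S$.*

Let $N$ bound both the number of labels and the number of edge types. Let $W\ge 1$ bound all $|w_\rho(\tau)|$ and $|\delta_\rho(\pi)|+1$. When $\Lambda$ and the vocabulary are those of a flat sentence $\varphi$, we can take $N,W\le2^{O(|\varphi|)}$.

### Testing aperiodicity

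**Lemma 8.** *Every monadic second-order (MSO) sentence is aperiodic.*

*Proof.* Fix $F$. A subset of $F(a,b)$ is given by a subset of the kernel and, for each vertex of $Q_i$, a set of copies of $Q_i$. So an MSO sentence about $F(a,b)$ translates into one about a bare set with $a$ elements of one color and $b$ of another. Over a unary vocabulary, an MSO sentence counts only up to a threshold (see [14]). ∎

**Lemma 9.** *Aperiodicity of GP² sentences is EXP-complete.*

*Proof.* In $F(a,b)$, copies of the same vertex or edge of $F$ are related by automorphisms. Consider a Presburger quantifier with threshold $\delta$. Split its sum over $F$ as $s_0+s_1+s_2$, according to the part containing $y$. In $F(a,b)$ the sum is $s_0+s_1+s_2$ at a petal vertex, and $s_0+as_1+bs_2$ at a kernel vertex.

Treat $Q_0,Q_1,Q_2$ as fresh predicates. For $j\in\{0,1\}$, form $\varphi^{[j]}$ by recursively replacing each Presburger quantifier with
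$$\big(\neg Q_0(x)\wedge s_0+s_1+s_2\ge\delta\big)\ \vee\ \Big(Q_0(x)\wedge\big(s_1+s_2\ge1\ \vee\ (s_1+s_2\ge0\wedge s_0+js_1\ge\delta)\big)\Big).$$
By induction on subformulas, for all large $m$ we have $F(m+j,m)\models\varphi$ if and only if $F\models\varphi^{[j]}$. Being a flower is expressible in GC². Hence $\varphi$ is aperiodic exactly when the polynomial-size sentence
$$\text{“flower”}\ \wedge\ \neg(\varphi^{[0]}\leftrightarrow\varphi^{[1]})$$
is unsatisfiable. Theorem 2 gives the upper bound.

For the lower bound, let $\chi$ be a GC² sentence not mentioning $R_1,R_2$. If $\chi$ is unsatisfiable, then $\chi\wedge\varphi_=$ is aperiodic. Otherwise let $Q_0,Q_1,Q_2$ be disjoint copies of a model of $\chi$. For $i=1,2$, add an $R_i$-edge from one fixed kernel vertex to a vertex of $Q_i$. Then $\chi\wedge\varphi_=$ holds in $F(m,m)$ and fails in $F(m+1,m)$. ∎

### From aperiodicity to moving an edge

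In a finite structure we cannot simply duplicate a neighbor of a vertex, since that changes the degrees of other vertices. Instead we take the neighbor from a second copy of the structure.

**Definition 10** (Flexibility). Let $z$ be a neighbor of $v$ in $G$. The structure $G^{v,z}$ consists of two copies $G^+,G^-$ of $G$, with the edge $v^-z^-$ replaced by an edge $v^+z^-$ of the same 2-type.

For a set $\Pi$ of labels, a *$\Pi$-structure* is a structure all of whose labels lie in $\Pi$. The set $\Pi$ is *$k$-flexible* if the following holds. Whenever $G$ is a $\Pi$-structure of girth greater than $2d+1$ and $Z$ is a set of at least $k$ neighbors of a vertex $v$, there is $z\in Z$ such that $G^{v,z}$ is a $\Pi$-structure.

Let $\varphi$ be flat, and let $\Lambda$ be its set of Presburger quantifiers. The truth of $\varphi$ in $G$ depends only on the set $\mathrm{Lab}(G)$ of labels occurring in $G$.

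Write $G\approx H$ if $\varphi$ has the same truth value in $C+G$ and $C+H$ for every $C$, possibly empty. This is a congruence for $+$, and $\mathrm{Lab}(G)=\mathrm{Lab}(H)$ implies $G\approx H$. The class of $G$ is determined by which subsentences $\exists x\,\beta$ it satisfies, so there are at most $2^{|\varphi|}$ classes.

For a class $c$, put $\Pi_c=\bigcup_{G\in c}\mathrm{Lab}(G)$. Each class is closed under $+$, so some $G_c\in c$ has $\mathrm{Lab}(G_c)=\Pi_c$.

**Lemma 11.** *$G\approx H$ if and only if $G$ and $H$ are $\Pi_c$-structures for the same classes $c$.*

*Proof.* Suppose $G\approx H$ and $G$ is a $\Pi_c$-structure. Then $G_c+H\approx G_c+G\approx G_c$, so $H$ is a $\Pi_c$-structure.

Conversely, let $c$ be the class of $G$. Then $H$ is a $\Pi_c$-structure, so $G+H\approx G_c+H\approx G_c\approx G$. By symmetry, $G+H\approx H$. ∎

**Lemma 12.** *If $\varphi$ is flat and aperiodic, there is $k\le2^{\mathrm{poly}}$ such that every $\Pi_c$ is $k$-flexible.*

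*Proof.* Let $B$ be the bound of Lemma 1 for dimension $3|\Lambda|$ and entries bounded by $2W$. Put $k=N^2(B+1)$. Take $G,v,Z$ as in Definition 10. By Lemma 11, it suffices to find $z\in Z$ with $G+G^{v,z}\approx G$.

*Three labelings.* Let $X$ be the set of neighbors of $v$, and let $\ell^0$ be the true labeling of $G$. For $\mu\in\mathbb N^X$, there is a unique labeling of $G$ in which all stars are valid, provided the star of $v$ counts each $u\in X$ with multiplicity $\mu(u)$. It is defined by induction on depth. The same induction shows that this labeling is determined by the label it gives to $v$. It also shows that the labeling agrees with $\ell^0$ on formulas of depth $j$ at distance at least $j$ from $v$.

Hence there is $Z'\subseteq Z$ with $|Z'|>B$ such that all $z\in Z'$ give the same labeling $\ell^+$ for $\mu=\mathbf 1+e_z$, and the same labeling $\ell^-$ for $\mu=\mathbf 1-e_z$.

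*Choosing $z$.* For $s\in\{0,+,-\}$, validity of the $\ell^s$-star of $v$ with multiplicities $\mu$ is a system $A^s\mu\ge b^s$ of $|\Lambda|$ inequalities, with entries bounded by $W$. We have
$$A^0\mathbf 1\ge b^0,\qquad A^{\pm}(\mathbf 1\pm e_z)\ge b^{\pm}\quad(z\in Z').\tag{1}$$
In particular $A^\pm\mathbf 1\ge b^\pm-W\mathbf 1$. Apply Lemma 1 to the columns of the three stacked matrices, with lower bound $(b^0,\ b^+-W\mathbf 1,\ b^--W\mathbf 1)$. This gives $X_0\subseteq X$ with $|X_0|\le B$. The indicator vector $p$ of $P=X\setminus X_0$ satisfies
$$A^0(\mathbf 1-p)\ge b^0,\qquad A^sp\ge0\quad(s=0,+,-).\tag{2}$$
Choose $z\in Z'\cap P$.

*Rewiring copies of $G$.* For $u\in X$, let $V_u$ be the ball of radius $d-1$ around $u$ in $G$ with $v$ removed. By the girth assumption, these sets are pairwise disjoint and have no edges between them. Every other vertex except $v$ is at distance greater than $d$ from $v$.

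Consider any structure made from copies of $G$ by redirecting edges $uv$, for $u\in X$, to other copies of $v$. Give each copy of $v$ a sign $s\in\{0,+,-\}$ and label it $\ell^s(v)$. Label each copy of $V_u$ by $\ell^s$, where $s$ is the sign of the copy of $v$ to which it is attached. Label all remaining vertices by $\ell^0$.

The three labelings agree at distance at least $d$ from $v$, so every star is valid, except possibly at copies of $v$. At a copy of $v$ with sign $s$ that is attached to $\mu(u)$ copies of each $u$, the star is valid exactly when $A^s\mu\ge b^s$. If this holds at every copy of $v$, then the labeling is the true one by Lemma 6.

*The flower.* The kernel of $F$ consists of three copies $G^0,G^+,G^-$ of $G$, and each petal is one more copy. In $Q_1$, redirect the edge $zv$ to $v^+$, and redirect the edges $uv$ with $u\in P\setminus\{z\}$ to $v^-$. In $Q_2$, do the same with $v^+$ and $v^-$ exchanged. The multiplicities $\mu$ are as follows.

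| | $v^0$ | $v^+$ | $v^-$ | $v$ in a petal |
|---|---|---|---|---|
| $F(m,m)$ | $\mathbf 1$ | $\mathbf 1+mp$ | $\mathbf 1+mp$ | $\mathbf 1-p$ |
| $F(m+1,m)$ | $\mathbf 1$ | $\mathbf 1+e_z+mp$ | $\mathbf 1-e_z+(m+1)p$ | $\mathbf 1-p$ |
| $G^{v,z}$ | | $\mathbf 1+e_z$ | $\mathbf 1-e_z$ | |

In the first row, use sign $0$ everywhere. In the other rows, give $v^+$ and $v^-$ the signs $+$ and $-$, and use $0$ elsewhere. By (1) and (2), all stars are valid. So for every $m\ge1$,
$$\mathrm{Lab}(F(m,m))=\mathrm{Lab}(G),\qquad \mathrm{Lab}(F(m+1,m))=\ell^0(G)\cup\ell^+(G)\cup\ell^-(G)\supseteq\mathrm{Lab}(G^{v,z}).$$
Apply aperiodicity to $F$ with an arbitrary structure $C$ added to the kernel. Since these label sets do not depend on $m$, we obtain $G\approx F(2,1)$. Therefore
$$G+G^{v,z}\approx F(2,1)+G^{v,z}\approx F(2,1)\approx G.\qquad∎$$

### Constructing the GC² sentence

**Proposition 13.** *Let $\Lambda$ come from a flat sentence $\varphi$, and let $\Pi$ be $k$-flexible. Then the class of $\Pi$-structures is defined by a GC² sentence of size $(k+1)^{O(1)}\cdot2^{\mathrm{poly}}$.*

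Fix such a $\Pi$. A star is *good* if it occurs in some (finite) $\Pi$-structure, and a tree is *good* if all its stars are good. Our sentence will compute a capped version of each star and check that it is good. Checking goodness, rather than just membership of the label in $\Pi$, accounts for double counting.

For a neighbor $z$ of a node $t$ in a tree $T$, the *branch* at $z$ is the component of $z$ after removing $t$. Let $T-z$ be $T$ without this branch. Let $T+z$ be $T$ with a second copy of it attached to $t$.

**Lemma 14.** *If $T$ is a good tree and $Z$ is a set of at least $k$ neighbors of a node $t$, then $T+z$ and $T-z$ are both good for some $z\in Z$.*

*Proof.* Let $r=2d+2$. We first reproduce the ball of radius $r$ around $t$ inside a $\Pi$-structure.

For each node $a$ of this ball, take a separate $\Pi$-structure containing a vertex $v_a$ with the star of $a$. Fix a bijection $b\mapsto u_{a,b}$ from the neighbors of $a$ to those of $v_a$ that preserves edge types. For each edge $ab$ of the ball, replace the edges $v_au_{a,b}$ and $u_{b,a}v_b$ by edges $v_av_b$ and $u_{b,a}u_{a,b}$ of the same 2-type. No star changes, so by Lemma 6 the result is a $\Pi$-structure. Its ball of radius $r$ around $v_t$ consists of the vertices $v_a$ and is isomorphic to the ball around $t$.

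Pass to a cover $G$ of girth greater than $2r+1$, and let $v$ be a preimage of $v_t$. Flexibility gives $z\in Z$ such that $G^{v,z}$ is a $\Pi$-structure. To depth $r$, its unravelings at $v^+$ and $v^-$ are the trees $T+z$ and $T-z$ rooted at $t$. So in both trees, the stars within distance $d+1$ of $t$ occur in $G^{v,z}$. The remaining nodes keep the stars they had in $T$. ∎

Put $K=N(k+1)$ and $K_j=K\cdot N^{d+1-j}$ for $1\le j\le d+1$.

**Lemma 15** (Capped stars). *On every structure one can define a labeling $\lambda$ and, for each vertex $v$, a star $(\lambda(v),g_v)$ with the following properties. Here $f_v$ is the behavior of $v$ under $\lambda$.*

1. *The star $(\lambda(v),g_v)$ is valid.*
2. *$\min(f_v,K)\le g_v\le\min(f_v,K_1)$.*
3. *The bits of $(\lambda(v),g_v)$ are defined by fixed local GC² formulas of total size $(k+1)^{O(1)}\cdot2^{\mathrm{poly}}$.*

*Proof.* We work in rounds $j=1,\dots,d+1$. Before round $j$, the labeling $\lambda$ is defined on formulas of depth less than $j$. Call the resulting partial edge types *$j$-types*, and let $f^j$ count the edges at $v$ by $j$-type. We define a vector $g^j$ with
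$$\min(f^j,K_j)\le g^j\le\min(f^j,K_1).$$

Let $g^1=\min(f^1,K_1)$. For $j>1$, each $(j-1)$-type $\tau$ splits into at most $N$ $j$-types $\tau'$. Start with the values $\min(f^j(\tau'),K_j)$. Raise them in a fixed order, never above $f^j(\tau')$, until they sum to $g^{j-1}(\tau)$. This is possible because
$$\sum_{\tau'}\min(f^j(\tau'),K_j)\ \le\ \min(f^{j-1}(\tau),K_{j-1})\ \le\ g^{j-1}(\tau)\ \le\ \sum_{\tau'}f^j(\tau').$$
Then decide which formulas of depth $j$ belong to $\lambda(v)$ by evaluating them on $g^j$.

Finally let $g_v=g^{d+1}$. Item 2 is immediate. Item 1 holds because summing $g_v$ over the edge types that extend each $j$-type gives $g^j$.

For item 3, the statement $f^j(\tau)\ge i$ is one GC² quantifier over formulas from earlier rounds, since a non-silent 2-type supplies a guard. Round $j$ needs only these statements for $i\le K_1$, together with the earlier results at $v$. It runs in time polynomial in $N$, $K_1$ and $|\varphi|$. So it is computed by a Boolean circuit of size polynomial in these quantities, and a circuit is a formula with sharing. ∎

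**Lemma 16.** *$G$ is a $\Pi$-structure if and only if all its capped stars are good.*

*Proof.* Fix a vertex $v$ and let $T$ be the unraveling at $v$. Each node $t$ inherits $\lambda(t)$ and $g_t$ from $G$, and we keep these values fixed.

A *pruning* is a subtree $S$ of $T$ that contains the root, and in which the $\lambda$-behavior of every node $t$ is at least $g_t$. The node $t$ is *tight* if equality holds. Suppose $t$ is not tight. By item 2 of Lemma 15, for some $\lambda$-edge type $\tau$ it has more than $g_t(\tau)\ge K$ neighbors of type $\tau$. So it has at least $K$ children of that type. We call these children *surplus*. Removing the branch at any one of them gives another pruning.

Capped stars are valid. So if all nodes of $S$ are tight, its true stars are the capped ones, by Lemma 6. If only the nodes of depth at most $d$ are known to be tight, induction on $j$ shows that $\lambda$ is correct in $S$ for formulas of depth $j$ at nodes of depth at most $d+1-j$. In that case the true star of the root is still its capped star.

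**Suppose that $G$ is a $\Pi$-structure.** Then $T$ is a good pruning. While some node of depth at most $d$ is not tight, use Lemma 14 to remove the branch at one of its surplus children, keeping the pruning good. The process stops, since there are finitely many nodes of depth at most $d+1$. At the end, the star of the root is the capped star of $v$, which is therefore good.

**Suppose that all capped stars are good.** We claim that every pruning $S$ that is tight at all nodes of depth at least $d$ is good. We use induction on the number of nodes of depth at most $d$.

If every node is tight, the claim holds by assumption. Otherwise some node $t$ of depth less than $d$ has at least $K$ surplus children. Among them is a set $Z$ of $k+1$ children whose edges from $t$ have the same *true* edge type in $S$.

Let $z\in Z$. By induction, $S-z$ is good. By Lemma 14, $(S-z)+z'$ is good for some $z'\in Z\setminus\{z\}$. This tree arises from $S$ by replacing one branch with another of the same true edge type. By Lemma 6, the nodes outside the replaced branch keep their stars. So all stars of $S$ outside the branch at $z$ are good. Applying this to two different $z\in Z$ proves the claim.

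Now keep all nodes of $T$ of depth at most $d$, and make the nodes of depth $d,d+1,\dots$ tight, level by level. The resulting pruning is good by the claim, and its root has the true label of $v$. Hence that label lies in $\Pi$. ∎

There can be doubly exponentially many good capped stars, so we do not list them. Call a star *small* if its entries are at most $K_1$. Let $U$ be the $\mathbb Q$-linear span of the behaviors of the small good stars.

**Lemma 17.** *A small valid star $(\pi,f)$ is good if and only if $\pi\in\Pi$ and $f\in U$.*

*Proof.* Necessity is clear. For sufficiency, clear denominators in an expression for $f$. This gives $M\ge1$ and finite multisets $S_1,S_2$ of good stars such that the total behavior of $S_1$ equals $Mf$ plus the total behavior of $S_2$.

For each member of $S_1$, take a $\Pi$-structure containing it. Together, the stars of these structures form a matched multiset that contains $S_1$. Replace $S_1$ by $S_2$ and $M$ copies of $(\pi,f)$. The total behavior is unchanged, and all labels still lie in $\Pi$. Lemma 7 gives a $\Pi$-structure containing $(\pi,f)$. ∎

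*Proof of Proposition 13.* The space $U$ has a basis of at most $N$ vectors with entries at most $K_1$. By Gaussian elimination, the test in Lemma 17 has a circuit of size polynomial in $N$ and $K_1$. Apply this circuit to the formulas of Lemma 15 and quantify universally. By Lemma 16, the resulting sentence defines the $\Pi$-structures. ∎

*Proof of Theorem 4.* GC² sentences are aperiodic by Lemma 8, and Lemma 9 gives the complexity. Let $\varphi$ be aperiodic. After flattening, we may assume it is flat. By Lemma 12 and Proposition 13, for each class $c$ the $\Pi_c$-structures are defined by a GC² sentence of size $2^{\mathrm{poly}}$. By Lemma 11, each $\approx$-class is defined by a conjunction of these sentences and their negations. Finally, the models of $\varphi$ form a union of at most $2^{|\varphi|}$ classes. ∎

## 5 Eliminating global arithmetic

**Definition 18** (Idempotence). A sentence is *idempotent* if it has the same truth value in $G+H$ and $G+2H$, for all structures $G,H$, where $G$ may be empty.

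Flattening shows that every GP² sentence is idempotent. We prove two converses.

**Theorem 19.**

1. *A C²⁺ᵍ sentence is equivalent to a GP² sentence if and only if it is equivalent to a GC² sentence, if and only if it is idempotent. Deciding this is coNEXP-complete.*
2. *A GandLP² sentence is equivalent to a GP² sentence if and only if it is idempotent. This is decidable.*

The main step turns global constraints into local ones. For a set $\Lambda$ as in Section 4, the *label count* of a structure is the vector giving the number of vertices with each label.

**Lemma 20.** *Let $\varphi$ be an idempotent sentence whose truth depends only on the label count. Then $\varphi$ is equivalent to a GP² sentence. If $\Lambda$ consists of GC² formulas, it is equivalent to a GC² sentence.*

*Proof.* For each label $\pi$, we partition the valid stars with label $\pi$ into finitely many definable *cells*. The behaviors in a cell $D$ will lie in the relative interior of a polyhedron $\Delta_D$, which is the convex hull of some behaviors valid for $\pi$.

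In general, the behaviors valid for $\pi$ are the integer points of a rational polyhedron. Their convex hull is again a rational polyhedron. Take its faces as the $\Delta_D$, and the integer points in their relative interiors as the cells. Each cell is described by linear equations and strict inequalities, so it is definable in GP².

If $\Lambda$ consists of GC² formulas, choose $c\ge1$ above all their thresholds. Validity then depends only on $\pi$ and $\min(f,c)$. Form the cells according to $\min(f,c+1)$; they are definable in GC². The polyhedron $\Delta_D$ fixes the coordinates whose value on $D$ is at most $c$, and lets the others range over $[c,\infty)$.

It suffices to show that structures $G$ and $H$ in which the same cells occur agree on $\varphi$. For an occurring cell $D$, let $a_D,b_D>0$ be its numbers of vertices in $G$ and $H$. Let $g_D,h_D$ be the sums of their behaviors. The point
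$$\frac{n\,g_D-h_D}{n\,a_D-b_D}$$
lies in the affine hull of $\Delta_D$. As $n\to\infty$, it tends to $g_D/a_D$, which is in the relative interior. Fix $n$ so large that, for every occurring $D$, the denominator is positive and the point lies in $\Delta_D$. The point is then a rational convex combination of valid behaviors.

Clearing denominators gives $M\ge1$ and, for each $D$, a multiset of $M(na_D-b_D)$ valid stars with the label of $D$ and total behavior $M(ng_D-h_D)$. The union of these multisets is matched, because the stars of $G$ and of $H$ are. By Lemma 7, after replacing $M$ by a multiple, it is the multiset of stars of a structure $E$. Thus $MnG$ and $MH+E$ have the same label count.

Write $\equiv$ for agreement on $\varphi$. Using idempotence and equality of label counts alternately, we get
$$G\ \equiv\ MnG\ \equiv\ MH+E\ \equiv\ (M+1)H+E\ \equiv\ MnG+H\ \equiv\ G+H .$$
By symmetry $H\equiv G+H$, and so $G\equiv H$. ∎

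A C² formula can also count non-neighbors. This adds nothing on structures that consist of many copies.

**Lemma 21.** *Let $\psi$ be a C² formula whose counting thresholds are less than $c$. Some GC² formula is equivalent to $\psi$ on all structures of the form $cG$.*

*Proof.* We use induction. The only nontrivial case is $\exists^{\ge j}y\,\theta(x,y)$ with $1\le j<c$ and $\theta$ already in GC². View $\theta$ as a Boolean combination of atoms involving both variables and formulas with at most one free variable. Let $\theta^\circ$ result from replacing those atoms by false.

If $\theta^\circ(v,u)$ holds in $cG$, then $\theta(v,u')$ holds for the $c-1\ge j$ copies $u'$ of $u$ outside the copy of $G$ containing $v$. If $\theta^\circ(v,u)$ holds for no $u$, then every witness for $\theta$ is $v$ or a neighbor of $v$. So the formula is equivalent to
$$\exists y\,\theta^\circ(x,y)\ \vee\ \text{“at least $j$ of $x$ and its neighbors are witnesses for $\theta$”}.$$
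The first disjunct can be written in GC² by putting $\theta^\circ$ in disjunctive normal form. The second can be written in GC² by splitting the count according to 2-types. ∎

*Proof of Theorem 19.* Let $\varphi$ be an idempotent C²⁺ᵍ sentence, and let $c\ge 1$ exceed its counting thresholds. Its truth value in $G$ equals its truth value in $cG$. By Lemma 21, the latter is determined by the cardinalities in $cG$ of finitely many GC² formulas. Substitute truth values for their unguarded subformulas in all possible ways, and let $\Lambda$ collect the resulting quantifiers. The cardinalities are then determined by the label count of $cG$, and hence by that of $G$. Lemma 20 gives an equivalent GC² sentence.

For a GandLP² sentence, substitute truth values for the global constraints and unguarded subformulas in the same way. Its truth then depends only on the label count, and Lemma 20 applies directly.

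To decide idempotence in either logic, consider structures $A$ with the following properties, stated using fresh predicates.

- The domain is partitioned into $G,H,H'$, with $H$ nonempty and no edges of the original vocabulary between the parts.
- A fresh relation is a bijection $u\mapsto u'$ from $H$ to $H'$.
- In $A$, the vertices $u$ and $u'$ agree on all unary subformulas of $\varphi$.

These conditions have polynomial size, and every $G+2H$ can be expanded to satisfy them.

For any such $A$, each subformula of $\varphi$ has the same value in $A$ as in $G+2H$, under every assignment into $G+H$. This follows by induction. In a counting step, $u'$ in $A$ and the second copy of $u$ in $G+2H$ both have silent 2-types to $G+H$, and both satisfy the same smaller unary subformulas as $u$. So they contribute equally to every count.

Hence $\varphi$ fails to be idempotent exactly when, in some such $A$, it disagrees with its relativization to $G+H$. This is a satisfiability question of polynomial size, and Theorem 2 gives both upper bounds.

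For hardness, let $\chi$ be a C² sentence and $P$ a fresh unary predicate. Then $\chi\wedge\exists^{=1}x\,P(x)$ is idempotent exactly when $\chi$ is unsatisfiable. ∎

**Corollary 22.** *A class of finite structures is definable both in GP² and in C²⁺ᵍ if and only if it is definable in GC².*

The characterization did not use linearity of the global constraints. So Corollary 22 still holds if they are replaced by arbitrary relations between cardinalities.

## 6 Negative results about rewriting GP² sentences

A GP² sentence that is not aperiodic can be used to compute majority. For circuit complexity, structures are encoded by their adjacency matrices, and the classes are non-uniform.

**Theorem 23.** *If a GP² sentence $\varphi$ is not aperiodic, its class of models is TC⁰-complete under constant-depth reductions.*

*Proof.* Membership is clear, since each Presburger quantifier is evaluated by threshold gates.

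Let $F$ witness the failure of aperiodicity. As in Lemma 9, once the truth values of subformulas are fixed, each sum in $F(a,b)$ is an affine function of $(a,b)$. By induction, the condition $F(m+j,m)\models\varphi$ is a Boolean combination of integer inequalities $\alpha m+\beta j\ge\gamma$.

Let $C\ge1$ exceed all $|\beta|$ and $|\gamma|$. For $j\ge0$ and $m\ge C(j+1)$, an inequality with $\alpha\ne0$ is decided by the sign of $\alpha$. So in this range $\varphi$ has a truth value $\varepsilon_j$ that depends only on $j$. This value equals a constant $\varepsilon_\infty$ for $j\ge C$. Since $\varepsilon_0\ne\varepsilon_1$, there is a largest $j_0$ with $\varepsilon_{j_0}\ne\varepsilon_\infty$.

Put $q_i=|Q_i|$ and $q=q_1+q_2$. Given $n$ bits, we build one structure for each integer $s$ with $0\le s\le n/2$. Start from $F(a_0,b_0)$, where
$$b_0=C(j_0+qn+1),\qquad a_0=b_0+j_0+q_1n-qs .$$
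For each input bit, add $q_1q_2$ vertices. They form $q_2$ copies of $Q_1$ if the bit is 1, and $q_1$ copies of $Q_2$ if it is 0. Each matrix entry depends on at most one input bit.

If the input has $h$ ones, the result is $F(m+j,m)$ with $m\ge b_0$ and $j=j_0+q(h-s)$. If $h>n/2$, every $s$ gives the truth value $\varepsilon_\infty$. If $h\le n/2$, the choice $s=h$ gives the opposite value. This reduces majority to the class of models of $\varphi$. ∎

Majority is not in AC⁰ [10]. Combining this with Theorem 4, Lemma 8 and Corollary 22, we obtain the following.

**Corollary 24.** *For a GP² sentence, aperiodicity is equivalent to each of the following: definability in GC², in C²⁺ᵍ, in first-order logic, in MSO, and membership of its class of models in AC⁰. Each is EXP-complete to decide.*

For universal sentences, which include those in the normal form of [7], even auxiliary predicates do not help.

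**Theorem 25.** *Let $\varphi=\forall x\,\beta(x)$, where $\beta$ is a local GP² formula. Suppose the models of $\varphi$ are exactly the reducts of the models of a C²⁺ᵍ sentence with additional unary and binary predicates. Then $\varphi$ is equivalent to a GC² sentence.*

*Proof.* Name the formulas in the global constraints by unary predicates, and apply the C² normal form [18; 7, appendix]. On all sufficiently large domains, the models of $\varphi$ are then the reducts of the structures that satisfy
$$\forall x\,\gamma\ \wedge\ \forall x\forall y\,(x\ne y\to\alpha)\ \wedge\ \bigwedge_i\forall x\,\exists^{=k_i}y\,(S_i(x,y)\wedge x\ne y)$$
and a condition on the cardinalities of unary predicates. Here $\gamma$ and $\alpha$ are quantifier-free. Say that $a$ *points to* $b\ne a$ if some $S_i(a,b)$ holds. Each vertex points to at most $\kappa=\sum_i k_i$ others.

Let $\Pi$ be the set of labels satisfying $\beta$. By Proposition 13, it suffices to show that $\Pi$ is $(\kappa+1)$-flexible. Take $G,v,Z$ as in Definition 10, and for large $n$ expand $nG$ to a structure of the above kind. In the $i$th copy of $G$, the vertex $v_i$ does not point to some vertex $z_i$ in its copy of $Z$.

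Some $\kappa+2$ of the vertices $v_i$ have the same expanded 1-type. Fix one of them, $v_j$. Among the others there is a $v_i$ such that $v_j$ does not point to $z_i$. Exchange the 2-types of $(v_i,z_i)$ and $(v_j,z_i)$. This preserves all 1-types, the formula $\alpha$, and every count in the normal form. The new reduct is $G^{v,z}+(n-2)G$ for some $z\in Z$, so $G^{v,z}$ is a $\Pi$-structure. ∎

The restriction to universal sentences is needed. The flower $F_=$ shows that $\exists x\ \#_y[R_1(x,y)]>\#_y[R_2(x,y)]$ is not aperiodic. Yet this sentence becomes a global constraint once the witness is marked by a singleton predicate.

Finally, the exponential in Theorem 4 cannot be avoided.

**Proposition 26.** *The flat sentence $\varphi_=\wedge\forall x\ \#_y[R_1(x,y)]\le2^n$ has size $O(n)$ and is definable in GC². Every GC² definition of it has size at least $2^n$.*

*Proof.* For definability, list the possible degrees. Now let $1\le a\le2^n$. The sentence distinguishes $F_=(a,a)$ from $F_=(a+1,a)$. A GC² formula that does not use the threshold $a+1$ cannot distinguish them. Indeed, by induction, its guarded counts at corresponding vertices are either equal, or are $a$ and $a+1$. So a definition must use $2^n$ different thresholds. ∎

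## 7 Related work

GP² was shown decidable in [5]. Its exact complexity and its incomparability with C²⁺ᵍ are from [7], and decidability of GandLP² is from [6]. We use these satisfiability results as black boxes. Behavior vectors, matching conditions and edge swaps come from the same line of work [7, 12, 19]. Lemma 1 is a form of the decomposition of behaviors into bases and periods used in [5, 6, 7].

The closest work on expressiveness is by Baader and De Bortoli [1, 2, 3]. They use bisimulations to study description logics with local and global cardinality constraints but no inverse roles, and they identify the first-order definable concepts, also over finite models. Otto [16] characterizes graded modal logic within first-order logic, and Barceló et al. [4] apply this to graph neural networks. The step from first-order logic to GC² in Corollary 24 is of this kind, and one would expect it from Otto's covering method [15]. Such arguments start from a first-order definition that is already given. We know of no earlier procedure that decides whether a GP² sentence has one, and no earlier comparison with C²⁺ᵍ beyond incomparability.

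Kuijer, Tan, Wolter and Zakharyaschev [13] study the next step down, from counting quantifiers to no counting. They reduce several definability problems to validity by considering expansions with infinitely many copies, and our sentences $\varphi^{[j]}$ are in that spirit. For a single vertex, our problem is close to monadic decomposability of Presburger formulas [11]. The idea of characterizing first-order definability by aperiodicity goes back to Schützenberger's theorem [22]. Benedikt and Segoufin [8] combine aperiodicity with swaps on trees.

## 8 Conclusion

Over finite structures, the properties expressible in both GP² and C²⁺ᵍ are exactly those expressible in GC². From either side, recognizing them has the same complexity as validity. For a GP² sentence, the answer comes with a finite witness: either an equivalent GC² sentence, or a flower from which majority can be computed.

We have not determined whether the doubly exponential size bound for sentences that are not flat is optimal. We also leave open whether one can decide first-order definability of GandLP² sentences, and whether one can decide if two GP² sentences are separable by a GC² sentence.

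## Appendix A. Proof of Lemma 1: small subsets

For each integer vector $c\in[-W,W]^r$, let $n_c$ be the number of $u\in X$ with $a(u)=c$. Put $s=a(X)-b\in\mathbb N^r$. Then $((n_c)_c,s)$ solves the system
$$\sum_c n_c\,c-s=b,$$
which has $r$ equations and $(2W+1)^r+r$ unknowns.

Take a minimal solution $((n'_c)_c,s')$ below this one. By the bound quoted in Section 2, $\sum_c n'_c\le(2W+1)^{O(r^2)}$. For each $c$, put $n'_c$ elements of value $c$ into $X_0$. Then $a(X_0)=b+s'$, which lies between $b$ and $b+s=a(X)$. ∎

## Appendix B. Proof of Lemma 7: realizing matched stars

Take two copies $L$ and $R$ of $S$ as sets of vertices. Give a vertex with star $(\pi,f)$ the label $\pi$ and $f(\tau)$ half-edges of each type $\tau$. Since $S$ is matched, for every $\tau$ we can pair the half-edges of type $\tau$ in $L$ with those of type $\tilde\tau$ in $R$. This gives a bipartite multigraph. Number its edges $1,\dots,e$.

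Define a structure on $(L\cup R)\times\mathbb Z_{e+1}$, where $(a,i)$ has the label and 1-type of $a$. If the $j$th edge joins $a\in L$ to $b\in R$ and has type $(\pi,\eta,\pi')$, give every pair $((a,i),(b,i+j))$ the 2-type $\eta$. Different edges use different shifts, so no pair is assigned twice. All other pairs are silent.

Each vertex $(a,i)$ has the star of $a$, which is valid. By Lemma 6 these are the true stars. So the multiset of stars is $2(e+1)\cdot S$. ∎
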